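\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{\left|#1\right|_{\mathbb{T}}}

\begin{document}

\begin{center}
{\Large\bf Gaussian Interference Networks with Mismatched State-Cognitive Helpers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Real single-antenna Gaussian networks with independent additive Gaussian states are studied. Each state is known to exactly one transmitter, whose own receiver need not be the one it corrupts. Hence every transmitter may have to serve as a helper while sending its own message. Three models are considered. Model A allows arbitrary connectivity and arbitrary input, state and noise powers. Its generalized degrees of freedom region is shown to be an explicit polytope, for all state gains and almost all values of the nonzero channel gains. Model B is the fully connected interference channel with $K\ge3$ users of power $P$, unit noise, and a separate state of power $P^\alpha$ at each receiver. If each transmitter knows the state of one receiver other than its own, the sum degrees of freedom are $K(3-\min\{\alpha,1\})/6$ for almost all gains. Thus, under strong states, mismatched cognition yields $K/3$ where matched cognition yields $K/2$. Model C is the parallel network with a common helper introduced by Duan, Liang, Khisti and Shamai. Its capacity region is characterized for all powers to within a gap that depends only on the number of users. All inner bounds use the states only causally.
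\end{abstract}

\section{Introduction}\label{sec:intro}

An additive Gaussian state does not reduce the capacity of a Gaussian channel if the transmitter knows it noncausally \cite{Costa}. In a network, the state may instead be known to a node that does not have the message, and this node must then act as a helper. A single helped receiver has been studied in, e.g., \cite{Mallik,Philosof,Sun16,Yang}. The multiple access channel with states known to different transmitters has been studied in \cite{Philosof,Wang}, and two-user interference channels with states known to the corresponding transmitters in, e.g., \cite{Zhang,Sun18}.

Duan, Liang, Khisti and Shamai \cite{Duan} studied parallel channels in which cognition and corruption are \emph{mismatched}. Only a common helper knows the states, and this helper also has a message of its own. They showed that, when the states are independent and infinitely strong, the helper's message and all assisted messages share one rate budget. Dikshtein, Duan, Liang and Shamai \cite{Dikshtein} obtained segments of the capacity boundary for two assisted receivers with finite state powers. In both works the roles are fixed: one node gives help and the others receive it.

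In this paper, we ask what mismatch costs when every user both gives and needs help. Consider $K$ mutually interfering links, in which each transmitter knows the state at the receiver of another link. The signal that cleans one receiver now disturbs all the others. Without states, interference alignment achieves $K/2$ degrees of freedom (DoF) \cite{Cadambe,Motahari}. With strong states and a common helper, the bound of \cite{Duan} allows only one. To our knowledge, it has not been asked where a network of mutual helpers lies between these values. We show that it has $K/3$ DoF for $K\geq3$ and almost all gains.

We first study model A, which allows any connectivity and any input, state and noise powers, provided that each state is known to exactly one transmitter. We divide the power range into layers and derive an outer bound with one family of inequalities for each transmitter. We then show that this bound gives the generalized DoF (GDoF) region for almost all values of the nonzero channel gains. Hence, at this level of accuracy, each transmitter is a separate bottleneck, and there is no further penalty for operating many helpers together.

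We then specialize to model B, the fully connected interference channel with one state per receiver. We obtain the GDoF region, for almost all gains, under every assignment of states to transmitters. For strong states it coincides with the region found by Ke, Ramamoorthy, Wang and Yin \cite{Ke} for a stateless network with general message demands, with the roles of transmitters and receivers exchanged.

We finally study model C, the parallel network of \cite{Duan} with arbitrary finite powers. Here our bounds meet to within a gap that depends only on the number of users, and no genericity assumption is needed.

In our scheme, each receiver reduces several multiples of its output modulo one. Each transmitter chooses its input by solving a problem of simultaneous approximation. The scheme builds on several known ideas: modulo reception \cite{Erez,Philosof}, layering by state power \cite{Wang}, monomials in the gains \cite{Cadambe,Motahari}, alignment with the user of largest rate \cite{Ke}, and the kernel proof of Kronecker's theorem \cite{Bohr,Gonek}. The converse uses quantized outputs, as is common with deterministic models \cite{ADT}.

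Section \ref{sec:model} defines the three models. Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C} treat them in turn, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

In model A, there are $K$ transmitter-receiver pairs and $M$ states. The output of receiver $k$ for one symbol time is
\begin{equation}\label{eq:modelA}
Y_k=\sum_{j=1}^K h_{kj}X_j+\sum_{m=1}^M g_{km}S_m+N_k .
\end{equation}
The \emph{channel gains} $h_{kj}$ and the \emph{state gains} $g_{km}$ are real constants known to all nodes, and any of them may be zero. The variables $S_m\sim\cN(0,Q_m)$ and $N_k\sim\cN(0,\sigma_k^2)$ are independent and i.i.d.\ over time.

The sets $\cS_1,\dots,\cS_K$, some of which may be empty, partition $\{1,\dots,M\}$. Transmitter $j$ knows $S_m^n$ noncausally for $m\in\cS_j$. It maps these sequences and its message $W_j$ into an input with $\frac1n\sum_i X_{ji}^2\le P_j$. The messages are independent and uniform, and they are independent of the states and noises. Receiver $k$ decodes $W_k$ from $Y_k^n$ alone. The \emph{capacity region} is the closure of the set of rate tuples achievable with vanishing average error probability.

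\begin{remark}
A helper without a message is a transmitter with $h_{jj}=0$. A state known to nobody can be assigned to a transmitter with no links.
\end{remark}

To define the GDoF, we fix the gains and set
\begin{equation}\label{eq:exponents}
P_j=P^{\tau_j},\qquad Q_m=P^{\alpha_m},\qquad \sigma_k^2=P^{\nu_k}
\end{equation}
with fixed real exponents. The \emph{GDoF region} is the set of limits of $R(P)/(\frac12\log P)$ as $P\to\infty$, where $R(P)$ lies in the capacity region.

In model B, all $h_{kj}$ are nonzero, and
\begin{equation}
Y_k=\sum_{j=1}^K h_{kj}X_j+S_k+N_k,\qquad P_j=P,\quad Q_k=P^{\alpha},\quad \sigma_k^2=1 .
\end{equation}
The state $S_k$ is known to transmitter $\pi(k)$. We call user $k$ \emph{matched} if $\pi(k)=k$.

In model C, the users are $0,1,\dots,K$, transmitter $0$ knows all states, and
\begin{equation}
Y_0=X_0+N_0,\qquad Y_k=X_0+X_k+S_k+N_k,\quad k=1,\dots,K .
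\end{equation}
All powers are arbitrary, and $Q_k=0$ means that $S_k$ is absent. This includes the three models of \cite{Duan} at finite state powers. Arbitrary nonzero gains can be absorbed into the powers.

Logarithms are to base 2. We write $x^+=\max\{x,0\}$, and $\tn{x}$ for the distance from $x$ to the nearest integer. A maximum over the empty set is zero.

\section{Model A: General Network}\label{sec:A}

In this section, we derive an outer bound and an inner bound for all gains. We then compare them at high power.

\subsection{Outer Bound}

Let $v_0<v_1<\dots<v_L$ be the distinct values among all $P_j$, $Q_m$ and $\sigma_k^2$. \emph{Layer} $l\in\{1,\dots,L\}$ is the power range from $v_{l-1}$ to $v_l$. A transmitter or a state is \emph{active} in layer $l$ if its power is at least $v_l$. Otherwise its power is at most $v_{l-1}$. Layer $l$ is \emph{open} at receiver $k$ if
\begin{itemize}
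\item[(a)] $\sigma_k^2\le v_{l-1}$;
\item[(b)] transmitter $k$ is active and $h_{kk}\ne0$;
\item[(c)] every active state $S_m$ with $g_{km}\neq0$ is known to an active transmitter $j$ with $h_{kj}\ne0$.
\end{itemize}

Let transmitter $j$ be active in layer $l$, and let $\cS_j^l$ be the set of active states in $\cS_j$. The \emph{footprint} of transmitter $j$ at receiver $k$, and its row of coefficients, are
\begin{equation}\label{eq:footprint}
F_{kj}^l=h_{kj}X_j+\sum_{m\in\cS_j^l}g_{km}S_m,\qquad a_{kj}^l=\big(h_{kj},(g_{km})_{m\in\cS_j^l}\big).
\end{equation}
Let $\cI_{j,l}$ be the family of sets $B$ of receivers other than $j$ such that layer $l$ is open at every $k\in B$ and the rows $a_{kj}^l$, $k\in B$, are linearly independent.

We define $\cR$ as the set of nonnegative tuples with $R_k\le\sum_l r_{k,l}$ for some $r_{k,l}\ge0$ satisfying two conditions. First, $r_{k,l}=0$ unless layer $l$ is open at receiver $k$. Second,
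\begin{equation}\label{eq:budget}
\sum_{i\ge l:\;v_i\le P_j}\Big(r_{j,i}+\max_{B\in\cI_{j,i}}\sum_{k\in B}r_{k,i}\Big)\le\frac12\log\frac{P_j}{v_{l-1}}
\end{equation}
for every transmitter $j$ and every layer $l$ in which it is active. The set $\cR$ is a polytope.

\begin{proposition}\label{prop:outer}
For model A with arbitrary gains, there is a constant $c$, depending only on $K$, $M$ and the gains, such that every tuple in the capacity region satisfies $\big((R_1-c)^+,\dots,(R_K-c)^+\big)\in\cR$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

The bound \eqref{eq:budget} extends the sum-rate bounds of \cite{Duan}. Its right side is the number of bits that transmitter $j$ controls above the power level $v_{l-1}$. These bits pay for its own message. They also pay for the rate of one receiver for each linearly independent footprint. Bits left unused in a high layer can be spent in a lower layer, but not conversely.

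\subsection{Inner Bound}

For an open layer $l$, receiver $k$ has a finite family $\Xi_{k,l}$ of real \emph{frequencies} and an integer \emph{precision} $p_{k,l}\ge1$. For each $\xi\in\Xi_{k,l}$, transmitter $k$ has a data symbol $U_{k,l,\xi}$. These symbols are independent and uniform on $[0,1)$. Receiver $k$ estimates $U_{k,l,\xi}$ by $\xi Y_k$ modulo one. This works if all other transmitters make $\xi$ times their footprints nearly integral.

\begin{proposition}\label{prop:inner}
Suppose that each $X_j$ is a randomized function of the current data symbols and states of transmitter $j$, with $|X_j|\le\sqrt{P_j}$. Suppose also that, for some $\kappa>0$,
\begin{equation}\label{eq:phase}
|\xi|\le\frac{\kappa}{p_{k,l}\sqrt{v_{l-1}}},\qquad
\E\tn{\xi F_{kj}^l-\mathbf 1\{j=k\}U_{k,l,\xi}}^2\le\frac{\kappa^2}{p_{k,l}^2}
\end{equation}
whenever layer $l$ is open at $k$, $\xi\in\Xi_{k,l}$, and $j$ is active in layer $l$. Then the capacity region contains the tuple
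\[
R_k=\sum_{l\ \mathrm{open\ at}\ k}|\Xi_{k,l}|\Big(\log\frac{p_{k,l}}{c_1\kappa}\Big)^+,
\]
where $c_1$ depends only on $K$, $M$ and the gains. The codes use the states causally.
\end{proposition}
\begin{proof}
By (a) and (c), $Y_k$ is the sum of the footprints of the active transmitters and a remainder. The remainder consists of the noise, inactive inputs and inactive states, each of power at most $v_{l-1}$. By \eqref{eq:phase} and Minkowski's inequality,
\[
\E\tn{\xi Y_k-U_{k,l,\xi}}^2\le (c_0\kappa/p_{k,l})^2,\qquad c_0=K+1+\max_k\Big(\sum_j|h_{kj}|+\sum_m|g_{km}|\Big).
\]
The Gaussian entropy bound, applied to the centered residue of $U_{k,l,\xi}-\xi Y_k$, gives $I(U_{k,l,\xi};Y_k)\ge\log(p_{k,l}/(c_1\kappa))$ with $c_1=\sqrt{2\pi e}\,c_0$. The vector $U_k$ of data symbols has independent entries, so $I(U_k;Y_k)$ is at least the sum of these mutual informations.

Let every user draw an i.i.d.\ codebook of sequences $U_k^n$. Averaged over the other codebooks, the channel from $U_k$ to $Y_k$ is memoryless, so all rates below $I(U_k;Y_k)$ are achievable. Fixing the codebooks and the encoder randomness preserves causality and the amplitude constraint.
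\end{proof}

To meet \eqref{eq:phase}, a transmitter must control many phases with one real input. The following mean-square form of Kronecker's theorem shows when this is possible. Call real numbers $\omega_1,\dots,\omega_s$ with precisions $p_1,\dots,p_s$ \emph{$A$-separated} if
\[
\Big|\sum_i q_i\omega_i\Big|\ge\frac1A\quad\text{for every nonzero integer vector $q$ with $|q_i|\le p_i$.}
\]

\begin{lemma}\label{lem:kron}
If $\omega_1,\dots,\omega_s$ are $A$-separated, then for all real targets $t_1,\dots,t_s$ there is a random variable $X\in[-A,A]$ with $\E\tn{\omega_iX-t_i}^2\le p_i^{-2}$ for every $i$. Its law depends measurably on the targets.
\end{lemma}
\begin{proof}
See Appendix \ref{app:kron}.
\end{proof}

Since the targets are arbitrary, sending data and canceling a state are the same operation. Each consumes about $\log p_i$ bits of the transmitter's dynamic range.

\subsection{Degrees of Freedom Region}

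Under \eqref{eq:exponents} with $P>1$, we have $\cR=(\frac12\log P)\,\cD$ for a polytope $\cD$ that does not depend on $P$.

\begin{theorem}\label{th:general}
Consider model A with arbitrary state gains, partition and exponents. Suppose that the nonzero channel gains are algebraically independent over the field generated by the state gains. Then the GDoF region is $\cD$, and it is achieved with causal state knowledge.
\end{theorem}
\begin{proof}
The converse is Proposition \ref{prop:outer}. Achievability is proved in Appendix \ref{app:general}.
\end{proof}

For each choice of the state gains and of the set of nonzero channel gains, the hypothesis holds almost everywhere. Some hypothesis is necessary. Even without states, a fully connected channel with $K\ge3$ and rational gains has fewer than $K/2$ DoF \cite{Etkin}.

\section{Model B: Interference Channel with Mismatched States}\label{sec:B}

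In this section, we evaluate Theorem \ref{th:general} for model B. Let
\[
\cK_j=\{j\}\cup\{k:\pi(k)=j\}
\]
be the set of receivers that depend on transmitter $j$ for either data or help. Throughout the section we assume that the $h_{kj}$ are algebraically independent over $\mathbb Q$. The converse statements hold for all nonzero gains.

\subsection{Scenario with Strong States ($\alpha\ge1$)}

\begin{theorem}\label{th:strong}
For model B with algebraically independent gains and $\alpha\ge1$, the GDoF region consists of the nonnegative tuples satisfying
\begin{equation}\label{eq:strong}
\sum_{k\in\cK_j}d_k+\max_{k\notin\cK_j}d_k\le1,\qquad j=1,\dots,K .
\end{equation}
\end{theorem}
\begin{proof}
Only the layer from $1$ to $P$ is open, and all states are active in it. For transmitter $j$, each receiver $k\in\cK_j\setminus\{j\}$ has a state coordinate of its own. The rows of the receivers outside $\cK_j$ are nonzero multiples of $(1,0,\dots,0)$. Hence a set is independent exactly when it contains at most one receiver outside $\cK_j$, and \eqref{eq:budget} becomes \eqref{eq:strong}.
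\end{proof}

The polytope \eqref{eq:strong} is the DoF region in \cite[Theorem 1]{Ke} for single antennas and time-varying gains, when \emph{receiver} $j$ demands the messages in $\cK_j$. Thus canceling another user's state costs a transmitter exactly what decoding another user's message costs a receiver. If one transmitter knows all states, then \eqref{eq:strong} gives one sum DoF, as in \cite{Duan}. The next result treats states that are spread evenly.

\begin{corollary}\label{cor:third}
Under the assumptions of Theorem \ref{th:strong}, let $K\ge3$ and let $\pi$ be a permutation with $f$ fixed points. The sum DoF are
\[
\max\Big\{\frac K3,\;\frac{K+f}{4}\Big\}.
\]
In particular, they are $K/3$ if no user is matched, and $K/2$ if all users are matched.
\end{corollary}
\begin{proof}
The point with all $d_k=1/3$ satisfies \eqref{eq:strong}. So does the point with $d_k=1/2$ for matched users and $d_k=1/4$ for the others.

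For the converse, let $x$ and $y$ be the averages of $d_k$ over the $f$ matched users and the $u=K-f$ other users. In \eqref{eq:strong}, bound the maximum from below by an average over one of the two classes, and then average over $j$ in one class. This gives
\[
x+2y\le1\quad(f,u\ge1),\qquad 3y\le1\quad(u\ge3),\qquad 2x\le1\quad(f\ge2).
\]
If $2f\le u$, then $fx+uy=f(x+2y)+(u-2f)y\le K/3$. If $2f>u$, then $fx+uy=\frac u2(x+2y)+(f-\frac u2)x\le(K+f)/4$. Since $K\ge3$, each inequality is available whenever its coefficient is positive.
\end{proof}

The value $1/3$ has a simple interpretation. A mismatched transmitter spends one third of its range on its own data, one third on cleaning one receiver, and one third on aligning its signal at all remaining receivers. Corollary \ref{cor:third} also shows that matched users do not raise the sum DoF until they make up more than one third of the network.

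\subsection{Extension: $0<\alpha<1$}

\begin{theorem}\label{th:weak}
For model B with algebraically independent gains and $0<\alpha<1$, the GDoF region consists of the tuples $d_k=b_k+t_k$ with $b_k,t_k\ge0$ such that, for every $j$,
\begin{align}
t_j+\max_{k\ne j}t_k&\le1-\alpha,\label{eq:top}\\
t_j+\max_{k\ne j}t_k+\sum_{k\in\cK_j}b_k+\max_{k\notin\cK_j}b_k&\le1 .\label{eq:all}
\end{align}
If $K\ge3$ and $\pi$ is a permutation without fixed points, the sum GDoF are $K(3-\alpha)/6$.
\end{theorem}
\begin{proof}
There are two layers, and the states are active only in the lower one. Hence \eqref{eq:budget} gives \eqref{eq:top} and \eqref{eq:all}. For the last claim, replace the maxima by averages and sum over $j$. This gives $2\sum t_k\le K(1-\alpha)$ and $2\sum t_k+3\sum b_k\le K$. Adding $1/6$ of the first inequality to $1/3$ of the second yields $\sum d_k\le K(3-\alpha)/6$. Equality holds for $t_k=(1-\alpha)/2$ and $b_k=\alpha/3$.
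\end{proof}

If nobody knows the states, Theorem \ref{th:general} gives the sum GDoF $K(1-\alpha)/2$. Therefore, at every state power in this range, knowledge at the wrong transmitters recovers exactly two thirds of the loss that the states would otherwise cause.

\section{Model C: Parallel Network with Finite State Powers}\label{sec:C}

In this section, we return to the network of \cite{Duan}. Call a receiver $k\ge1$ \emph{dirty} in layer $l$ if $Q_k\ge v_l$, and \emph{clean} otherwise. Layer $l$ is open at a receiver $k\geq0$ if $\sigma_k^2\le v_{l-1}$ and $v_l\le P_k$, and, for a dirty receiver, also $v_l\le P_0$. The constraints \eqref{eq:budget} become
\begin{align}
\sum_{i\ge l}r_{k,i}&\le\frac12\log\frac{P_k}{v_{l-1}},&&k\ge1,\ v_l\le P_k,\label{eq:user}\\
\sum_{i\ge l:\;v_i\le P_0}\Big(r_{0,i}+\sum_{k\ \mathrm{dirty}}r_{k,i}+\max_{k\ \mathrm{clean}}r_{k,i}\Big)&\le\frac12\log\frac{P_0}{v_{l-1}},&&v_l\le P_0,\label{eq:helper}
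\end{align}
where dirty and clean refer to layer $i$.

\begin{theorem}\label{th:parallel}
For model C, there is a constant $c_K$, depending only on $K$, such that the following hold for all input, state and noise powers. If $(R_k)$ is in the capacity region, then $((R_k-c_K)^+)\in\cR$. If $(R_k)\in\cR$, then $((R_k-c_K)^+)$ is in the capacity region, even with causal state knowledge.
\end{theorem}
\begin{proof}
All gains are $0$ or $1$, so the first claim is Proposition \ref{prop:outer}. The second is proved in Appendix \ref{app:parallel}.
\end{proof}

We give two examples with unit noise. First, let all input powers be $P$ and let $Q_k=P^\alpha$ with $\alpha\geq0$. Then \eqref{eq:user} and \eqref{eq:helper} give the sum GDoF $1+(K-1)(1-\alpha)^+$. The single DoF of \cite{Duan} is thus reached as soon as the states are as strong as the inputs.

Second, let $P_k=P$ for $k\ge1$, $P_0=P^K$ and $Q_k\ge P_0$. Then all $K$ assisted users obtain one DoF each, whereas time sharing gives one DoF in total. This example shows why \eqref{eq:budget} sums over layers and is not imposed on each layer separately.

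Without states, model C is the one-to-many interference channel, for which a constant gap was obtained in \cite{Bresler}. Constant-gap results for a single receiver with states appear in \cite{Philosof,Wang}. We have not optimized $c_K$, and Theorem \ref{th:parallel} does not replace the exact boundary segments of \cite{Duan,Dikshtein}.

\section{Conclusion}\label{sec:conclusion}

We studied Gaussian networks in which each state is known to one transmitter. For almost all nonzero channel gains, the GDoF region is determined by one family of budget constraints for each transmitter. In the fully connected channel with $K\geq3$ users and strong states, giving each transmitter the state of one other user reduces the sum DoF from $K/2$ to $K/3$. For the parallel network with a common helper, the same constraints give the capacity region to within a gap depending only on $K$. Our results do not cover states known to several transmitters, where helpers can beamform. In networks with cycles, they also do not cover a separate power exponent for every link.

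\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

Fix a code of large length $n$ and small error probability. All signals below are $n$-vectors. The symbol $O(\cdot)$ hides constants that depend only on $K$, $M$ and the gains. Put $\Delta_l=\frac12\log(v_l/v_{l-1})$ and $\bar Y_k=Y_k-N_k$. For a vector $V$, let
\[
[V]_l=\big(\lfloor V/\sqrt{v_i}\rfloor\big)_{i=l}^{L},
\]
with floors taken entrywise. Then $[V]_{l-1}$ determines $[V]_l$.

We repeatedly use the following fact. If a function of $T$ approximates $V$ with total mean squared error $O(nv)$, then
\begin{equation}\label{eq:quant}
H([V]_l\,|\,T)\le\frac n2\Big(\log\frac{v}{v_l}\Big)^++O(n).
\end{equation}
Indeed, an integer variable with second moment $s$ has entropy at most $\frac12\log 2\pi e(s+\frac1{12})$. Apply this, with concavity, to the finest component of $[V]_l$ minus its estimate. Given the finest component, each other component takes at most two values per entry.

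Since $H([S_m]_l)\ge h(S_m)-\frac n2\log v_l$, we also have
\begin{equation}\label{eq:state}
H([S_m]_l)=\frac n2\Big(\log\frac{Q_m}{v_l}\Big)^++O(n).
\end{equation}

\emph{Step 1: Splitting the rates.} Define
\[
n\tilde r_{k,l}=I\big(W_k;[\bar Y_k]_{l-1}\,\big|\,[\bar Y_k]_l\big)\ge0 .
\]
Let $v_s=\sigma_k^2$. Then $I(W_k;Y_k|[\bar Y_k]_s)\le h(Y_k|[\bar Y_k]_s)-h(N_k)\le n/2$. Also $H([\bar Y_k]_L)=O(n)$ by \eqref{eq:quant}. Fano's inequality and the chain rule give
\begin{equation}\label{eq:split}
R_k\le\sum_{l:\;v_{l-1}\ge\sigma_k^2}\tilde r_{k,l}+O(1).
\end{equation}

\emph{Step 2: Two estimates.} Let $S^{(j)}$ denote the states known to transmitter $j$. Let $T_j$ denote the messages and states of all other transmitters. The three objects $W_j$, $S^{(j)}$ and $T_j$ are independent, and $\bar Y_j-h_{jj}X_j$ is a function of $(S^{(j)},T_j)$. Hence
\begin{equation}\label{eq:own}
n\sum_{i\ge l}\tilde r_{j,i}\le H\big([\bar Y_j]_{l-1}\,\big|\,S^{(j)},T_j\big)\le H\big([X_j]_{l-1}\,\big|\,S^{(j)}\big)+O(n).
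\end{equation}

For the second estimate, suppose that $\bar Y_k=\phi(T)+F+E$, where
\begin{itemize}
\item $T$ determines $W_k$, and $\E\|E\|^2=O(nv_{l-1})$;
\item there is a variable $\Omega$ such that $(F,\Omega)$ is independent of $T$, and a function of $\Omega$ approximates $F$ with total mean squared error $O(nv_l)$.
\end{itemize}
Two applications of \eqref{eq:quant} give
\begin{align*}
H\big([\bar Y_k]_{l-1}\,\big|\,[\bar Y_k]_l,W_k\big)
&\ge H\big([\bar Y_k]_{l-1}\,\big|\,[\bar Y_k]_l,T,\Omega\big)\\
&\ge H\big([\bar Y_k]_{l-1}\,\big|\,T,\Omega\big)-O(n)
\ge H\big([F]_{l-1}\,\big|\,\Omega\big)-O(n).
\end{align*}
Since $H([\bar Y_k]_{l-1}|[\bar Y_k]_l)\le n\Delta_l+O(n)$, we obtain
\begin{equation}\label{eq:other}
n\tilde r_{k,l}\le n\Delta_l-H\big([F]_{l-1}\,\big|\,\Omega\big)+O(n).
\end{equation}

\emph{Step 3: Layers that are not open.} If (b) fails at receiver $k$, the middle term of \eqref{eq:own} with $j=k$ is $O(n)$. Hence $\tilde r_{k,l}=O(1)$.

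Suppose that (c) fails because of a state $S_m$ known to transmitter $j$. Apply \eqref{eq:other} with $F=g_{km}S_m$, $E=h_{kj}X_j$ and $\Omega=[S_m]_l$. Take for $T$ all messages and all states other than $S_m$. By \eqref{eq:quant} and \eqref{eq:state}, $H([F]_{l-1}|\Omega)\ge n\Delta_l-O(n)$. Hence again $\tilde r_{k,l}=O(1)$.

\emph{Step 4: The budget of transmitter $j$.} Let $v_e=P_j$, and put
\[
\Omega_i=\big([X_j]_i,[S^{(j)}]_i\big),\qquad u_i=|\cS_j^i| .
\]
Fix $1\le i\le e$ and $B_i\in\cI_{j,i}$. For $k\in B_i$, apply \eqref{eq:other} with $T=T_j$, $F=F_{kj}^i$ and $\Omega=\Omega_i$. Here $E$ is the contribution of the inactive states in $\cS_j$.

Complete the rows $a_{kj}^i$, $k\in B_i$, to a basis by adding $u_i+1-|B_i|$ coordinate vectors. The quantized values of these linear forms approximate $X_j$ and the active states with error $O(nv_{i-1})$. The inactive states have power at most $v_{i-1}$. Thus \eqref{eq:quant} gives
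\[
H(\Omega_{i-1}|\Omega_i)\le\sum_{k\in B_i}H\big([F_{kj}^i]_{i-1}\,\big|\,\Omega_i\big)+(u_i+1-|B_i|)\,n\Delta_i+O(n).
\]
Combining this with \eqref{eq:other} yields
\begin{equation}\label{eq:layer}
n\sum_{k\in B_i}\tilde r_{k,i}\le(u_i+1)\,n\Delta_i-H(\Omega_{i-1}|\Omega_i)+O(n).
\end{equation}

The conditional entropies telescope. Since $H([X_j]_e)=O(n)$, \eqref{eq:state} gives
\begin{align*}
\sum_{i=l}^eH(\Omega_{i-1}|\Omega_i)
&=H(\Omega_{l-1})-H(\Omega_e)\\
&\ge H\big([S^{(j)}]_{l-1}\big)+H\big([X_j]_{l-1}\,\big|\,S^{(j)}\big)-H\big([S^{(j)}]_e\big)-O(n)\\
&\ge n\sum_{i=l}^eu_i\Delta_i+H\big([X_j]_{l-1}\,\big|\,S^{(j)}\big)-O(n).
\end{align*}
Sum \eqref{eq:layer} over $l\le i\le e$ and add \eqref{eq:own}. The entropy of $[X_j]_{l-1}$ cancels, and
\[
\sum_{i=l}^e\Big(\tilde r_{j,i}+\sum_{k\in B_i}\tilde r_{k,i}\Big)\le\sum_{i=l}^e\Delta_i+O(1)=\frac12\log\frac{P_j}{v_{l-1}}+O(1).
\]

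Let $c'$ exceed all constants in the last bound. Set $r_{k,l}=(\tilde r_{k,l}-c')^+$ in open layers, and $r_{k,l}=0$ otherwise. For each choice of the sets $B_i$, the left side either becomes zero or decreases by at least $c'$. Hence \eqref{eq:budget} holds. By \eqref{eq:split} and Step 3, $R_k\le\sum_lr_{k,l}+O(1)$, which proves the proposition.

\section{Proof of Lemma \ref{lem:kron}}\label{app:kron}

For an integer $p\ge1$, consider the Fej\'er--Korovkin kernel
\[
G_p(u)=\frac{2}{p+1}\Big|\sum_{a=1}^{p}\sin\Big(\frac{\pi a}{p+1}\Big)e^{2\pi\mathrm{i}au}\Big|^2 .
\]
It is a nonnegative trigonometric polynomial of degree $p-1$, and
\[
\int_0^1G_p(u)\,du=1,\qquad\int_0^1G_p(u)\cos(2\pi u)\,du=\cos\frac{\pi}{p+1}.
\]
Let $\psi(y)=\sqrt2\cos(\pi y)$ for $|y|\le\frac12$, and $\psi(y)=0$ elsewhere. Put $\varphi=|\hat\psi|^2$, where the Fourier kernel is $e^{-2\pi\mathrm{i}xy}$. By Plancherel's theorem, $\int\varphi=1$ and $\int x^2\varphi(x)\,dx=\frac14$. The Fourier transforms of $\varphi$ and $x^2\varphi$ are multiples of the autocorrelations of $\psi$ and $\psi'$. They therefore vanish outside $(-1,1)$.

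Define
\[
f(x)=\frac1A\,\varphi\Big(\frac xA\Big)\prod_{i=1}^sG_{p_i}(\omega_ix-t_i).
\]
Expand the product, either alone or multiplied by one factor $\cos2\pi(\omega_ix-t_i)$. Every resulting term has a frequency $\sum_iq_i\omega_i$ with $|q_i|\le p_i$. By separation, the terms with $q\neq0$ integrate to zero against both $\varphi(x/A)$ and $x^2\varphi(x/A)$. Hence $f$ is a probability density, under which
\[
\E X^2=\frac{A^2}{4},\qquad\E\cos2\pi(\omega_iX-t_i)=\cos\frac{\pi}{p_i+1}.
\]
Since $8\tn{u}^2\le1-\cos2\pi u$, we get $\E\tn{\omega_iX-t_i}^2\le\pi^2/(16(p_i+1)^2)$. The event $|X|\le A$ has probability at least $3/4$. Conditioning on it raises the bound to at most $\pi^2/(12(p_i+1)^2)<p_i^{-2}$.

\section{Proof of Achievability in Theorem \ref{th:general}}\label{app:general}

Fix a point of $\cD$ and corresponding layer rates $r_{k,l}=\delta_{k,l}\cdot\frac12\log P$. Fix $0<\epsilon<1/2$.

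\emph{Step 1: Bases.} Consider a layer $l$ and an active transmitter $j$. List the receivers $k\neq j$ at which $l$ is open, in order of nonincreasing $\delta_{k,l}$. Keep a receiver if its row $a_{kj}^l$ is not in the span of the rows already kept. This gives a set $B_{j,l}\in\cI_{j,l}$ and, for every listed $k$, unique coefficients with
\begin{equation}\label{eq:expand}
a_{kj}^l=\sum_{b\in B_{j,l}}c_{kb}^{j,l}\,a_{bj}^l,\qquad c_{kb}^{j,l}\ne0\ \Longrightarrow\ \delta_{b,l}\ge\delta_{k,l}.
\end{equation}
Let $\mathbb F_l$ be the field generated over $\mathbb Q$ by the coefficients $c_{kb}^{j,l}$ of all active transmitters in layer $l$.

\begin{lemma}\label{lem:indep}
For each active $j$, the numbers $h_{bj}$, $b\in B_{j,l}$, together with $h_{jj}$ if $l$ is open at $j$, are linearly independent over $\mathbb F_l$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of listed receivers with $h_{kj}\ne0$. By (c), every other listed receiver has a zero row, so $B_{j,l}\subseteq\mathcal E$. Consider the substitutions
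\[
\text{(i)}\quad h_{kj}\mapsto2h_{kj}\quad(k\in\mathcal E),\qquad\qquad
\text{(ii)}\quad h_{kj}\mapsto h_{kj}+g_{km}\quad(k\in\mathcal E),
\]
with one substitution of type (ii) for each $m\in\cS_j^l$. All other gains are left fixed. By algebraic independence, each substitution defines an automorphism of the field generated by all gains. It acts on the listed rows of transmitter $j$ by an invertible column operation, and it fixes the rows of the other transmitters. By uniqueness in \eqref{eq:expand}, it fixes every coefficient, and hence it fixes $\mathbb F_l$.

Suppose that $f_0h_{jj}+\sum_bf_bh_{bj}=0$ with $f_0,f_b\in\mathbb F_l$, where $f_0=0$ if $l$ is not open at $j$. Applying (i) and subtracting gives $\sum_bf_bh_{bj}=0$, and so $f_0=0$. Applying (ii) gives $\sum_bf_bg_{bm}=0$ for all $m\in\cS_j^l$. Thus $\sum_bf_ba_{bj}^l=0$, and every $f_b$ is zero.
\end{proof}

\emph{Step 2: Frequencies.} Let $\Lambda_l(D)$ be the additive group generated by all products of at most $D$ coefficients of layer $l$, including the empty product $1$. It is free abelian, and its rank is bounded by a polynomial in $D$. Hence we can choose $D$ such that $\Lambda_l(D)$ and $\Lambda_l(D+1)$ have $\mathbb Z$-bases $\Gamma_l$ and $\Gamma_l^+$ with
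\[
|\Gamma_l^+|\le(1+\epsilon)|\Gamma_l| .
\]
Each product $c_{kb}^{j,l}\gamma$ with $\gamma\in\Gamma_l$ is an integer combination of $\Gamma_l^+$.

Let $p$ be a large constant, and put
\[
p_{k,l}=\lceil p^{\delta_{k,l}}\rceil,\qquad p^*=\max_{k,l}p_{k,l},\qquad
J_l=\Big\lfloor\frac{(1-2\epsilon)\log P}{2|\Gamma_l|\log p}\Big\rfloor .
\]
For $1\le a\le J_l$, let $\lambda_{l,a}=\theta_{l,a}/(p^*\sqrt{v_{l-1}})$, where the $\theta_{l,a}$ are independent and uniform on $[1,2]$. Every receiver at which $l$ is open uses the family
\[
\Xi_{k,l}=\big(\lambda_{l,a}\gamma:\ 1\le a\le J_l,\ \gamma\in\Gamma_l\big).
\]

\emph{Step 3: Encoders.} In each layer $l$ in which it is active, transmitter $j$ is assigned the following requirements.
\begin{itemize}
\item If $l$ is open at $j$, then for every $\xi\in\Xi_{j,l}$ it makes $\xi F_{jj}^l$ close to $U_{j,l,\xi}$ modulo one, with precision $p_{j,l}$.
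\item For every $b\in B_{j,l}$, $a\le J_l$ and $\gamma\in\Gamma_l^+$, it makes $\lambda_{l,a}\gamma F_{bj}^l$ close to zero modulo one, with precision $p_{b,l}$.
\end{itemize}
Each requirement has the form $\omega X_j\approx t$ modulo one. The frequency is $\omega=\xi h_{jj}$ or $\omega=\lambda_{l,a}\gamma h_{bj}$. The target $t$ depends only on the current data and states of transmitter $j$. If these frequencies, taken over all layers, are $\sqrt{P_j}$-separated, then Lemma \ref{lem:kron} meets all requirements at once.

In that case, let $l$ be open at $k\ne j$ and let $\gamma\in\Gamma_l$. By \eqref{eq:expand}, $\lambda_{l,a}\gamma F_{kj}^l$ is a fixed integer combination of quantities $\lambda_{l,a}\gamma'F_{bj}^l$ with $\gamma'\in\Gamma_l^+$ and $p_{b,l}\ge p_{k,l}$. Therefore \eqref{eq:phase} holds with a constant $\kappa$ that depends on neither $p$ nor $P$.

\emph{Step 4: Separation.} Fix $j$, and consider integer vectors $q$ bounded by the precisions of its requirements. Let $Z_{j,l}$ be the number of such vectors supported on layers $i\ge l$. We have $2p_{k,i}+1\le5p^{\delta_{k,i}}$ and $J_i|\Gamma_i^+|\log p\le(1-\epsilon)\frac12\log P$. Hence \eqref{eq:budget} gives
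\[
\log Z_{j,l}\le(1-\epsilon)\,\frac12\log\frac{P_j}{v_{l-1}}+\frac{KL\log5}{\log p}\cdot\frac12\log P .
\]
The ratio $P_j/v_{l-1}$ is a fixed positive power of $P$. So, for all sufficiently large $p$ and all $P>1$,
\begin{equation}\label{eq:count}
Z_{j,l}\le(P_j/v_{l-1})^{1/2-\epsilon/4}.
\end{equation}

Let $q\ne0$, and let $l$ be the lowest layer on which $q$ is nonzero. Choose $a$ such that the entries of $q$ belonging to $(l,a)$ are not all zero. The coefficient of $\lambda_{l,a}$ in $\sum_iq_i\omega_i$ has the form
\[
w=h_{jj}\sum_{\gamma\in\Gamma_l}q_\gamma\gamma+\sum_{b\in B_{j,l}}h_{bj}\sum_{\gamma\in\Gamma_l^+}q_{b,\gamma}\gamma ,
\]
where the first term is absent if $l$ is not open at $j$. By Lemma \ref{lem:indep}, $w\ne0$. There are only finitely many possible values of $w$, and they do not depend on $P$. Hence $|w|\ge\eta$ for some $\eta>0$ independent of $P$. Conditioning on all variables except $\theta_{l,a}$, we find
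\[
\Pr\Big\{\Big|\sum_iq_i\omega_i\Big|<P_j^{-1/2}\Big\}\le\frac{2p^*}{\eta}\sqrt{\frac{v_{l-1}}{P_j}} .
\]
By \eqref{eq:count} and the union bound, the probability that separation fails at some transmitter is at most
\[
\frac{2p^*}{\eta}\sum_{j}\sum_{l:\;v_l\le P_j}(P_j/v_{l-1})^{-\epsilon/4}.
\]
This tends to zero. Thus a suitable choice of the $\theta_{l,a}$ exists for every large $P$.

\emph{Step 5: Rates.} Proposition \ref{prop:inner} now gives
\[
\liminf_{P\to\infty}\frac{R_k}{\frac12\log P}\ge(1-2\epsilon)\sum_{l\ \mathrm{open\ at}\ k}\Big(\delta_{k,l}-\frac{\log(c_1\kappa)}{\log p}\Big).
\]
Letting $p\to\infty$ and then $\epsilon\to0$ completes the proof.

\section{Proof of Achievability in Theorem \ref{th:parallel}}\label{app:parallel}

Fix layer rates satisfying \eqref{eq:user} and \eqref{eq:helper}, and put $C=7(K+1)$. Discard every pair $(k,l)$ with $2^{r_{k,l}}<C$, leaving its family of frequencies empty. For each remaining pair, let $p_{k,l}$ be the largest power of two not exceeding $2^{r_{k,l}}/C$. Receiver $k$ uses the single frequency
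\[
\xi_{k,l}=\frac{\theta_{k,l}}{p_{k,l}\sqrt{v_{l-1}}},\qquad\theta_{k,l}\in[1,2].
\]
The clean receivers of a layer share one value of $\theta$. Receiver $0$ and each dirty receiver have separate values.

For each remaining pair $(k,l)$ with $k\ge0$, transmitter $k$ makes $\xi_{k,l}X_k$ close to its data symbol, with precision $p_{k,l}$. In the layers in which it is active, the helper has two further tasks.
\begin{itemize}
\item For each remaining dirty receiver $k$, it makes $\xi_{k,l}(X_0+S_k)$ close to zero modulo one, with precision $p_{k,l}$.
\item For one remaining clean receiver $b$ of largest precision, it makes $\xi_{b,l}X_0$ close to zero modulo one, with precision $p_{b,l}$.
\end{itemize}
For any other remaining clean receiver $k$, the ratio $\xi_{k,l}/\xi_{b,l}=p_{b,l}/p_{k,l}$ is an integer. Thus \eqref{eq:phase} holds with $\kappa=2$ whenever Lemma \ref{lem:kron} applies at all transmitters.

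We choose the values $\theta$ one at a time, from the highest layer downward, and maintain separation. Each choice adds at most one frequency at each transmitter. Consider a transmitter with $A=\sqrt{P_j}$ that receives the new frequency $\theta\beta$, where $\beta=1/(p\sqrt{v_{l-1}})$ and $p$ is the new precision. Its earlier frequencies have $Z=\prod_i(2p_i+1)$ admissible integer combinations, counting zero. Each factor $2p_i+1$ is at most $2^{r}$ for the corresponding layer rate $r$. Hence \eqref{eq:user} or \eqref{eq:helper} gives
\[
Zp\le\frac{A}{C\sqrt{v_{l-1}}},\qquad\text{that is,}\qquad A\beta\ge CZ .
\]

Separation fails only if $|q\theta\beta-z|<1/A$ for some integer $1\le q\le p$ and some earlier combination $z$. Since $1/A\le\beta/2$, this requires $q/2<z/\beta<5q/2$. For fixed $z$, the possible values of $q$ therefore lie in an interval of the form $(x,5x)$. Their reciprocals sum to at most $1+\ln5<3$. Each such $q$ excludes a set of $\theta$ of length at most $2/(qA\beta)$. In total, this transmitter excludes length at most $6Z/(A\beta)\le6/C$. All $K+1$ transmitters together exclude length at most $6/7$, so an admissible $\theta\in[1,2]$ exists.

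By Proposition \ref{prop:inner}, user $k$ obtains at least $r_{k,l}-\log(4Cc_1)$ bits from layer $l$. There are at most $3K+1$ layers, and $c_1$ depends only on $K$. This proves the theorem.

\end{document}
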